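\documentclass{llncs}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{mathrsfs}

\newcommand{\e}{\epsilon}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sd}{\bigtriangleup}
\newcommand{\VCm}{\VC(\CC\,\mathrm{mod}\,\omega_1)}
\newcommand{\non}{\mathrm{non}(\mathcal{N})}
\newcommand{\cov}{\mathrm{cov}(\mathcal{N})}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{PAC learnability under non-atomic measures: a short proof of Pestov's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of Pestov's theorem}
\institute{}
\maketitle

\begin{abstract}
Answering a question of Vidyasagar, Pestov proved under Martin's Axiom that a class of Borel sets is PAC learnable under non-atomic measures exactly when its VC dimension modulo countable sets is finite. We give a short proof of the full theorem. The main observation is that, once the target, the measure and the sample size are fixed, Pestov's learning rule takes only countably many values outside a null set of samples. The Vapnik--Chervonenkis theorem for countable classes therefore applies directly. No transfinite induction, Stone spaces or entropy estimates are needed. Separately, we show that the theorem cannot be proved in ZFC alone, even for Borel-parametrized classes of compact sets.
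\end{abstract}

\section{Introduction}

For a sufficiently measurable concept class, distribution-free PAC learnability, the uniform Glivenko--Cantelli property and finiteness of the VC dimension amount to the same thing \cite{VC,BEHW}. Vidyasagar asked what replaces the VC dimension when the distribution is known to have no atoms (\cite{vidyasagar}, Problem 12.8). The answer was found by Pestov \cite{P10,P13}, and our purpose is to give it a simpler proof.

His motivating example is the class of finite and cofinite subsets of $[0,1]$. It shatters every finite set, yet a non-atomic measure sees only two concepts in it. This suggests shattering uncountable sets in place of points. Write $[m]=\{1,\dots,m\}$. A class $\CC$ {\em shatters} the sets $B_1,\dots,B_m$ if there are {\em witnesses} $C_J\in\CC$, $J\subseteq[m]$, with
\[B_i\subseteq C_J\ \text{ for } i\in J,\qquad B_i\cap C_J=\emptyset\ \text{ for } i\notin J.\]
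The {\em VC dimension modulo countable sets}, $\VCm$, is the supremum of those $m$ for which $\CC$ shatters some $m$ uncountable sets. With singletons in place of uncountable sets one gets the usual VC dimension.

\begin{theorem}[Pestov \cite{P10}]
\label{th:main}
Assume Martin's Axiom (MA). For a class $\CC$ of Borel subsets of a standard Borel space $\Omega$, these conditions are equivalent.
\begin{enumerate}
\item[(1)] $\CC$ is PAC learnable under non-atomic measures.
\item[(2)] $\VCm<\infty$.
\item[(3)] For each countable $\DD\subseteq\CC$ there is a countable $N\subseteq\Omega$ such that $\DD$ has finite VC dimension on $\Omega\setminus N$.
\item[(4)] Condition (3) holds with one bound $d$ on the dimension for all $\DD$.
\item[(5)] Each countable $\DD\subseteq\CC$ is uniform Glivenko--Cantelli under non-atomic measures.
\item[(6)] Condition (5) holds with one sample complexity $s(\e,\delta)$ for all $\DD$.
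\end{enumerate}
For a universally separable $\CC$, two more conditions join the list, and MA is not needed.
\begin{enumerate}
\item[(7)] $\CC$ has finite VC dimension on $\Omega\setminus N$ for some countable $N$.
\item[(8)] $\CC$ is uniform Glivenko--Cantelli under non-atomic measures.
\end{enumerate}
\end{theorem}

The difficulty is to get from countable subclasses to (1). Pestov well-orders $\CC$ and lets the learner return the first concept that fits the sample. For a given target, he then proves that the class of {\em all} possible outputs, which may be uncountable, is uniform Glivenko--Cantelli. In \cite{P10} this takes two transfinite inductions on cardinality, one for the VC dimension outside universal null sets and one for uniform convergence. The later accounts \cite{P11,P13} reorganize the argument, and in \cite{P11} one induction suffices, but they go through the same intermediate statement. We know of no other proof.

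We keep the rule and dispense with that statement. Fix the measure and the sample size as well as the target, and partition the samples according to the output. Only countably many parts can have positive measure, and under MA all the others together form a null set. So the output almost surely lies in a countable subclass. This subclass changes with the measure and the sample size, which does no harm, because the classical sample bound depends only on $d$. The partition itself appears in \cite{P10}, where it serves only to check measurability. Our point is that it also proves the PAC property. (Under the Continuum Hypothesis the whole set of outputs is countable, as noted in \cite{P11,P13}.)

The remaining steps become shorter too. We use Pestov's argument for (2)$\Rightarrow$(4), but without Stone spaces or ultrafilters anywhere in the proof. A single application of the familiar ``no free lunch'' pairing (cf.\ \cite{BEHW} and \cite{SSBD}, Theorem 5.1) gives both (1)$\Rightarrow$(2) and (5)$\Rightarrow$(2). It replaces the packing argument, the Chernoff--Okamoto bound and the entropy criterion used in \cite{P10}. Besides basic facts on Borel sets, we quote only two classical results, Theorems \ref{th:vc} and \ref{th:ms}, on which the earlier proofs also rely.

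After the definitions in Section \ref{s:setting}, the proof takes up Sections \ref{s:cells}--\ref{s:proof}. Section \ref{s:zfc} is not part of it. There we show that one cannot simplify further by removing the set-theoretic hypothesis altogether, which answers a question from the conclusion of \cite{P10}.

\section{The setting}
\label{s:setting}

The learning model is that of \cite{P10}. The domain $\Omega$ is a standard Borel space, which we take to be uncountable, since otherwise (1)--(8) hold trivially. A {\em concept class} $\CC$ is a non-empty family of Borel subsets of $\Omega$, so $\abs\CC\leq2^{\aleph_0}$. Throughout, $\mu$ denotes a non-atomic Borel probability measure, that is, one vanishing on countable sets. Measurability on $\Omega^n$ refers to the completion of the product measure $\mu^n$. Every uncountable Borel set contains a copy of the Cantor set (\cite{kechris}, 13.6), and hence carries some such $\mu$.

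Two sets $C,D$ {\em agree on} a sample $\sigma\in\Omega^n$ if no point of $\sigma$ lies in $C\sd D$. We write $C|\sigma\in\{0,1\}^n$ for the labels that $C$ gives to $\sigma$. A {\em learning rule} is a map $\LL\colon\bigcup_n(\Omega^n\times\{0,1\}^n)\to\CC$ whose {\em error}
\[e_C(\sigma)=\mu\bigl(\LL(\sigma,C|\sigma)\sd C\bigr)\]
is a measurable function on $\Omega^n$ for all $C\in\CC$, $\mu$ and $n$. The rule is {\em consistent} if $\LL(\sigma,C|\sigma)$ always agrees with $C$ on $\sigma$. It is {\em PAC} if for all $\e,\delta>0$ there is $s(\e,\delta)$ such that
\[\mu^n\{e_C>\e\}\leq\delta\quad\text{for all } C\in\CC,\text{ all }\mu\text{ and all } n\geq s(\e,\delta).\]
Condition (1) says that such a rule exists.

Let $\mu_\sigma$ be the empirical measure of $\sigma$. A class $\DD$ is {\em uniform Glivenko--Cantelli} under non-atomic measures, with sample complexity $s(\e,\delta)$, if
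\begin{equation}
\label{eq:gc}
\mu^n\Bigl\{\sigma\colon\sup_{D\in\DD}\abs{\mu_\sigma(D)-\mu(D)}\geq\e\Bigr\}\leq\delta
\end{equation}
for all $\e,\delta>0$, all $\mu$ and all $n\geq s(\e,\delta)$. Finally, $\CC$ is {\em universally separable} if it has a countable subclass $\DD$, called {\em universally dense}, such that each member of $\CC$ is the pointwise limit of a sequence from $\DD$.

\begin{theorem}[Vapnik--Chervonenkis \cite{VC}]
\label{th:vc}
There is a function $s(\e,\delta,d)$ such that inequality \eqref{eq:gc} holds for every probability space, every countable class $\DD$ of measurable sets with $\VC(\DD)\leq d$, and every $n\geq s(\e,\delta,d)$.
\end{theorem}

\begin{corollary}
\label{c:vc}
Suppose a countable concept class $\DD$ has VC dimension $\leq d$ outside a countable set $N$. Let $\mu$ be non-atomic and $n\geq s(\e,\delta,d)$. Then:
\begin{enumerate}
\item[(a)] inequality \eqref{eq:gc} holds;
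\item[(b)] for each Borel set $C$, with probability $\geq1-\delta$ every $D\in\DD$ that agrees with $C$ on $\sigma$ satisfies $\mu(D\sd C)<\e$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem \ref{th:vc} on $\Omega\setminus N$, which has full measure. For (b), apply (a) to $\{D\sd C\colon D\in\DD\}$, which shatters the same finite sets of points as $\DD$. \qed
\end{proof}

\section{VC dimension and countable subclasses}
\label{s:cells}

Given concepts $C_J$, $J\subseteq[m]$, define their {\em cells} by
\[A_i=\bigcap_{J\ni i}C_J\setminus\bigcup_{J\not\ni i}C_J,\qquad i\in[m].\]
The cells are Borel and pairwise disjoint. The $C_J$ witness the shattering of $B_1,\dots,B_m$ exactly when $B_i\subseteq A_i$ for all $i$. In particular, they shatter their own cells.

\begin{lemma}
\label{l:cells}
If $\VCm\leq d$, then each countable $\DD\subseteq\CC$ has VC dimension $\leq d$ outside some countable set.
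\end{lemma}

\begin{proof}
As in \cite{P10}, let $N$ be the union of the countable members of the algebra of sets generated by $\DD$. This algebra is countable, hence so is $N$. If $\DD$ shatters points $x_1,\dots,x_m\notin N$, then each cell $A_i$ of the witnesses lies in the algebra and contains $x_i$, so it is uncountable. Thus $m\leq d$. \qed
\end{proof}

\section{Finite dimension is necessary for learnability and for uniform convergence}

\begin{lemma}
\label{l:necessary}
If $\VCm=\infty$, then conditions (1) and (5) both fail.
\end{lemma}

\begin{proof}
Given $n$, choose concepts $C_J$, $J\subseteq[2n]$, whose cells $A_1,\dots,A_{2n}$ are uncountable, and a non-atomic $\mu$ giving each cell mass $1/(2n)$. Almost every $\sigma\in\Omega^n$ has all its points in the cells. For such a $\sigma$, let $U$ be the set of indices of the cells it misses, so that $\abs U\geq n$.

We have $\mu_\sigma(C_U)=0$ and $\mu(C_U)\geq1/2$. Hence the concepts chosen for $n=1,2,\dots$ form a countable class that violates (5).

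Now take any learning rule. For every $J$, the concepts $C_J$ and $C_{J\sd U}$ agree on $\sigma$, so they produce the same output. Therefore
\[e_{C_J}(\sigma)+e_{C_{J\sd U}}(\sigma)\geq\mu(C_J\sd C_{J\sd U})\geq1/2,\]
and $e_{C_J}(\sigma)\geq1/4$ for at least half of all $J$. Integrating over $\sigma$, we find a $J$ with $\mu^n\{e_{C_J}\geq1/4\}\geq1/2$. Since $n$ was arbitrary, the rule is not PAC. \qed
\end{proof}

\section{Universally separable classes}

\begin{lemma}
\label{l:separable}
For a universally separable $\CC$, the implications (3)$\Rightarrow$(7), (5)$\Rightarrow$(8) and (4)$\Rightarrow$(1) hold in ZFC.
\end{lemma}

\begin{proof}
Let $\DD$ be countable and universally dense in $\CC$. If $D_k\to C$ pointwise, then $D_k$ eventually agrees with $C$ on any given sample, and $\mu(D_k\sd C)\to0$ by dominated convergence. So $\DD$ and $\CC$ shatter the same finite sets of points and have the same supremum in \eqref{eq:gc}. This gives the first two implications.

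For the third, enumerate $\DD$ and return its first member that fits the labelled sample (a fixed concept if there is none). Some member fits whenever the labels come from $\CC$. The error is a Borel function, and the rule is PAC by Corollary \ref{c:vc}(b). \qed
\end{proof}

\begin{remark}
By the same approximation, the conclusion of Corollary \ref{c:vc}(b) passes from $\DD$ to $\CC$, with $\leq\e$ in place of $<\e$. So under (4) {\em every} consistent rule for a universally separable class is PAC. We have just seen that a consistent rule exists, so this also covers the ninth equivalent condition added in \cite{P13}.
\end{remark}

\section{Martin's Axiom and the first consistent concept}

\begin{theorem}[Martin--Solovay \cite{MS}]
\label{th:ms}
Assume MA, and consider a completed non-atomic Borel probability measure on a standard Borel space. A union of fewer than $2^{\aleph_0}$ measurable sets is measurable, and a union of fewer than $2^{\aleph_0}$ null sets is null.
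\end{theorem}

The theorem is usually stated for Lebesgue measure. Every measure as above is isomorphic to Lebesgue measure on $[0,1]$ (\cite{kechris}, 17.41).

Following \cite{P10}, enumerate $\CC=\{C_\alpha\colon\alpha<\kappa\}$, where $\kappa=\abs\CC\leq2^{\aleph_0}$. Let $\LL(\sigma,\tau)$ be the first $C_\beta$ with $C_\beta|\sigma=\tau$, or $C_0$ if there is none.

\begin{lemma}[Assuming MA]
\label{l:countable}
For all $C\in\CC$, $\mu$ and $n$, there is a countable $\DD\subseteq\CC$ such that $\LL(\sigma,C|\sigma)\in\DD$ for $\mu^n$-almost every $\sigma$. Moreover, the error $e_C$ is measurable.
\end{lemma}

\begin{proof}
Let $C=C_\alpha$. The samples on which $C_\beta$ agrees with $C$ form the Borel set $S_\beta=(\Omega\setminus(C_\beta\sd C))^n$, and the rule returns $C_\beta$ precisely on
\[F_\beta=S_\beta\setminus\bigcup_{\gamma<\beta}S_\gamma.\]
Since $S_\alpha=\Omega^n$, the sets $F_\beta$, $\beta\leq\alpha$, partition $\Omega^n$ into fewer than $2^{\aleph_0}$ parts. They are measurable by Theorem \ref{th:ms}. Being disjoint, only countably many of them have positive measure, and the union of the rest is null, again by Theorem \ref{th:ms}. Take $\DD=\{C_\beta\colon\mu^n(F_\beta)>0\}$. The function $e_C$ is constant on each of countably many measurable sets that cover almost all of $\Omega^n$, so it is measurable. \qed
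\end{proof}

\section{The proof of Pestov's theorem}
\label{s:proof}

\noindent
(2)$\Rightarrow$(4) is Lemma \ref{l:cells}.

\smallskip\noindent
(4)$\Rightarrow$(3) and (6)$\Rightarrow$(5) are immediate.

\smallskip\noindent
(4)$\Rightarrow$(6) and (3)$\Rightarrow$(5) are Corollary \ref{c:vc}(a).

\smallskip\noindent
(4)$\Rightarrow$(1). By Lemma \ref{l:countable}, $\LL$ is a learning rule. Fix $C$, $\mu$ and $n\geq s(\e,\delta,d)$, with $d$ as in (4), and then take the countable class $\DD$ from that lemma. Almost surely the output belongs to $\DD$ and agrees with $C$ on $\sigma$. By (4), Corollary \ref{c:vc}(b) applies to $\DD$, and it gives $\mu^n\{e_C>\e\}\leq\delta$.

\smallskip\noindent
(1)$\Rightarrow$(2) and (5)$\Rightarrow$(2) are Lemma \ref{l:necessary}.

\smallskip
Thus (1)--(6) are equivalent, and MA was used only for (4)$\Rightarrow$(1). Clearly (7)$\Rightarrow$(3) and (8)$\Rightarrow$(5). For a universally separable class, Lemma \ref{l:separable} supplies the converses and removes the use of MA. \qed

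\section{A complement: ZFC alone is not enough}
\label{s:zfc}

Pestov \cite{P10} asked whether MA can be dropped when $\CC$ is image admissible Souslin. This property holds, in particular, if $\CC=\{C_t\colon t\in T\}$ with $T$ Polish and $\{(t,z)\colon z\in C_t\}$ Borel. We call such a class {\em Borel-parametrized}.

Let $\non$ be the least cardinality of a subset of $[0,1]$ that is not Lebesgue null, and $\cov$ the least number of null sets covering $[0,1]$. The inequality $\non<\cov$ holds in the random real model \cite{blass}, so it is consistent with ZFC if ZFC is consistent.

\begin{theorem}
\label{th:zfc}
There is a Borel-parametrized class $\CC$ of compact sets with $\VCm=1$ which, if $\non<\cov$, is not PAC learnable under non-atomic measures.
\end{theorem}

By Theorem \ref{th:main} the same class is learnable under MA, so its learnability is independent of ZFC. For independence results in other learning models, see \cite{BHMSY,BMM}.

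The next lemma is a one-sided variant of the strong Fubini theorems of Friedman \cite{friedman} and Shipman \cite{shipman}; see also \cite{CL}. The idea of using such a cardinal inequality comes from that literature.

\begin{lemma}
\label{l:fubini}
Assume $\non<\cov$. Let $X$ be a standard Borel space with a non-atomic probability measure, and let $f,g\colon X^2\to[0,1]$ satisfy $f+g\leq1$. If all the functions $f(x,\cdot)$ and $g(\cdot,y)$ are measurable with integral $\geq c$, then $c\leq1/2$.
\end{lemma}

\begin{proof}
The product space $X^\N$ is isomorphic to $[0,1]$, so it has a non-null subset $A$ with $\abs A<\cov$. For $\mathbf x=(x_i)\in A$ put
\[h_{\mathbf x}(y)=\limsup_{k\to\infty}\frac1k\sum_{i=1}^kf(x_i,y).\]
This function is measurable, with integral $\geq c$ by the reverse Fatou lemma. By the strong law of large numbers, almost every sequence $(y_j)$ satisfies
\[\lim_{l\to\infty}\frac1l\sum_{j=1}^lh_{\mathbf x}(y_j)\geq c.\]
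As $\abs A<\cov$, we can fix one sequence $(y_j)$ that does so for all $\mathbf x\in A$. By the strong law again, almost every $\mathbf x\in X^\N$, and hence some $\mathbf x\in A$, satisfies $\lim_k\frac1k\sum_{i\leq k}g(x_i,y_j)\geq c$ for all $j$. For this $\mathbf x$ we have $h_{\mathbf x}(y_j)\leq1-c$ for all $j$. Thus $c\leq1-c$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{th:zfc}]
{\em The class.} Let $\Z_2$ be the ring of $2$-adic integers. Give $\Z_2^m$ its Haar probability measure and the maximum of the $2$-adic absolute values as norm. If $x\in\Z_2^m$ has coordinates $x_i=\sum_{k\geq0}x_{i,k}2^k$ with $x_{i,k}\in\{0,1\}$, interleave their digits:
\[a(x)=\sum_{k\geq0}\sum_{i=1}^mx_{i,k}2^{mk+i}.\]
The map $a\colon\Z_2^m\to2\Z_2$ is injective, and $\abs{a(x)-a(x')}\leq\frac12\norm{x-x'}$.

Let $\Omega$ be the disjoint sum of the spaces $[m]\times\Z_2\times\Z_2$, $m\geq1$. In the $m$-th summand, for $x,y\in\Z_2^m$, consider the compact sets
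\begin{align*}
P_x&=\{(i,\,u,\,x_i+a(x)u)\colon i\in[m],\ u\in\Z_2\},\\
Q_y&=\{(i,\,u,\,y_i+(1+a(y))u)\colon i\in[m],\ u\in\Z_2\}.
\end{align*}
All these sets together form a Borel-parametrized class $\CC$. Each concept consists of $m$ lines with a common slope, and distinct concepts in one summand have distinct slopes. So any two concepts have finite intersection, and no two uncountable sets are shattered. Concepts in different summands are disjoint and uncountable, so $\VCm=1$.

For $C\in\CC$, let $\mu_C$ be the non-atomic measure on $C$ under which $(i,u)$ is uniformly distributed. Under $\mu_C$, every concept other than $C$ has error $1$. Suppose that $\CC$ has a PAC rule. Then there is $n$ such that for every $C$ the rule, given $n$ points drawn from $\mu_C$ and all labelled $1$, returns $C$ with probability $\geq3/4$. This event is measurable because the error is. Fix $m=4n^2$.

{\em Intersections as random samples.} The set $P_x\cap Q_y$ consists of the points $z_i=(i,u_i,x_i+a(x)u_i)$, $i\in[m]$, where
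\[u=\frac{x-y}{w}\in\Z_2^m,\qquad w=1+a(y)-a(x).\]
Here $w$ is odd, hence invertible. If $y$ is replaced by $y'$, the new values $u',w'$ satisfy
\[u-u'=\frac{y'-y}{w}+\frac{a(y')-a(y)}{ww'}\,(x-y').\]
The first term has norm $\norm{y-y'}$, and the second has at most half that norm. By the ultrametric inequality, $y\mapsto u$ is an isometry for fixed $x$. It therefore permutes the residue classes modulo each $2^k$, and so preserves Haar measure. The same holds for $x\mapsto u$ with $y$ fixed.

Let $t=(t_1,\dots,t_n)$ be a tuple of distinct indices from $[m]$. For fixed $x$ and random $y$, the sample $(z_{t_1},\dots,z_{t_n})$ is thus distributed as a $\mu_{P_x}$-sample conditioned on having first coordinates $t$. For fixed $y$ and random $x$, the same is true with $Q_y$ in place of $P_x$.

{\em The contradiction.} Let $f(x,y)$ be $m^{-n}$ times the number of such tuples $t$ for which the rule returns $P_x$ on $(z_{t_1},\dots,z_{t_n})$ with all labels $1$. Define $g(x,y)$ in the same way for $Q_y$. As $P_x\neq Q_y$, we have $f+g\leq1$. Among $n$ independent uniform indices, a repetition occurs with probability at most $n^2/(2m)=1/8$. By the previous paragraph, all $f(x,\cdot)$ and $g(\cdot,y)$ are therefore measurable with integral $\geq3/4-1/8>1/2$. This contradicts Lemma \ref{l:fubini}. \qed
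\end{proof}

\section{Conclusion}

The sufficiency of Pestov's criterion reduces to the Vapnik--Chervonenkis theorem for countable classes, provided the countable class is chosen after the target, the measure and the sample size. Martin's Axiom enters only in Lemma \ref{l:countable}, through the additivity of Lebesgue measure, and Theorem \ref{th:zfc} shows that some assumption beyond ZFC has to remain. We do not know the weakest one. Is it enough, for example, that all sets of fewer than $2^{\aleph_0}$ reals be null?

\end{document}
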